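\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage{cite}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\Zf}{\mathbb{Z}_f}
\newcommand{\bv}{\mathbf{v}}
\DeclareMathOperator{\Tr}{Tr}

\newtheorem{defn}{Definition}[section]
\newtheorem{thm}[defn]{Theorem}
\newtheorem{cor}[defn]{Corollary}
\newtheorem{ass}[defn]{Assumption}
\newtheorem{rem}[defn]{Remark}

\title{A short proof of the closed-loop guarantees for linear stochastic MPC with risk-averse constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Indirect feedback allows stochastic model predictive control (MPC) to handle risk-averse constraints for linear systems with unbounded i.i.d.\ disturbances.
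Schießl, Ou, Baumann, Faulwasser, and Grüne showed that, under initial feasibility, terminal conditions, and stochastic dissipativity, the closed loop stays feasible, meets the constraints, and has near-optimal averaged cost.
The longest step of their analysis is a decrease estimate for the optimal value function.
We give a self-contained proof that replaces this step by two observations about the total excess cost of all inputs applied or planned so far: it does not grow when the terminal input is appended, and it does not grow when the last inputs are re-optimized.
Like the original proof, ours presupposes measurable minimizers, a terminal penalty bounded from below, and a finite expected initial cost.
Examples show that neither of the last two conditions can be dropped.
\end{abstract}

\section{INTRODUCTION}

When disturbances are unbounded, state constraints can in general be imposed only in a statistical sense.
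The indirect feedback scheme of Hewing, Wabersich, and Zeilinger \cite{Hewing2020} does so for chance constraints without losing feasibility, and it has been carried over to nonlinear systems \cite{Koehler2024} and to ambiguous distributions \cite{Sun2026}.
Schießl et al.\ \cite{Schiessl2026} treat general risk measures and non-quadratic costs.
Their main result \cite[Corollary~4.9]{Schiessl2026} confines the averaged closed-loop cost to an interval $[\ell^s,\ell^s+C_f]$, where $\ell^s$ is the optimal stationary cost and $C_f$ measures the quality of the terminal penalty.

Most of the work lies in the upper bound.
The proofs of such receding-horizon bounds that we know follow one pattern, see, e.g., \cite{Angeli2012,Chatterjee2015,Hewing2020,Karam2026,Schiessl2026}.
One shifts the previous minimizer, subtracts the costs of two successive predictions, cancels their common terms to obtain a decrease estimate for the optimal value function, and sums this estimate along the closed loop.
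For a \emph{fixed} final time there is a more direct argument, since re-optimization can only lower the cost of the complete trajectory, past included.
This idea underlies fortified rollout \cite{Bertsekas2020}.
Köhler and Zeilinger use it for shrinking-horizon stochastic MPC in \cite[Theorem~1]{Koehler2024}, the closest precursor of our proof.
For receding horizons, where their objective is certainty-equivalent, they return to the value function \cite[Theorem~2]{Koehler2024}.

In this paper we show that the direct argument also covers the receding-horizon scheme of \cite{Schiessl2026}, provided that plans of different lengths are compared and $\ell^s+C_f$ is deducted for each stage.
Our contributions are as follows:
(i) We derive the upper bound from a single chain of two inequalities, \eqref{eq:chain} below. One expresses optimality and the other is the terminal condition.
(ii) We make explicit two conditions that the proof in \cite{Schiessl2026} uses tacitly, namely a lower bound on the terminal penalty and a finite expected initial cost, and we show that the bound can fail without either.
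The known arguments for feasibility, constraint satisfaction, and the lower bound already take only a few lines. We give them in full and claim no novelty for them.

Sections~\ref{sec:problem} and~\ref{sec:mpc} describe the problem and the controller, and Section~\ref{sec:guarantees} contains the whole proof.
Section~\ref{sec:lq} specializes the result to quadratic costs, Section~\ref{sec:examples} gives the two counterexamples, and Section~\ref{sec:conclusion} concludes.

\section{PROBLEM FORMULATION} \label{sec:problem}

We work in the setting of \cite{Schiessl2026}. For $A\in\R^{n\times n}$ and $B\in\R^{n\times l}$, the system is
\begin{equation} \label{eq:system}
    X(k+1)=AX(k)+BU(k)+W(k),\quad X(0)=X_0.
\end{equation}
The random vectors $X_0,W(0),W(1),\ldots$ are independent and integrable, and the $W(k)$ are identically distributed.
A control is \emph{causal} if each $U(k)$ is measurable with respect to
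\[
    \F_k:=\sigma(X_0,W(0),\ldots,W(k-1)).
\]
By \eqref{eq:system} and induction, $\F_k$ is then also generated by $X(0),\ldots,X(k)$.

The stage cost is $\ell(X,U)=\E[g(X,U)]$, where $g:\R^n\times\R^l\to\R$ is Borel measurable and bounded from below.
At every time $k\in\N_0$ we require
\begin{equation} \label{eq:constraints}
\begin{aligned}
    \rho(c_i^\top X(k))&\le p_i, && i=1,\ldots,m_x,\\
    \rho(d_i^\top U(k))&\le q_i, && i=1,\ldots,m_u,
\end{aligned}
\end{equation}
with $\rho$ as in the next definition.

\begin{defn} \label{defn:risk}
A law-invariant map $\rho$ from real random variables to $\R\cup\{+\infty\}$ is a \emph{risk measure} if $\rho(Y+c)=\rho(Y)+c$ for all $c\in\R$, and $\rho(Y_1)\le\rho(Y_2)$ whenever $Y_1\le Y_2$ almost surely.
\end{defn}

The control problem is to keep the long-run average of $\ell(X(k),U(k))$ small, using a causal control that satisfies \eqref{eq:constraints}.

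\section{INDIRECT FEEDBACK IN TERMS OF PLANS} \label{sec:mpc}

Fix a gain $K\in\R^{l\times n}$ and put $A_K:=A+BK$.
By a \emph{plan} we mean a possibly random sequence $\bv=(v_0,\ldots,v_{M-1})$ in $\R^l$ of any finite length $M$.
It generates inputs $U_\bv(k)=KX_\bv(k)+v_k$, states $X_\bv$, and nominal states $z_\bv$ through
\begin{equation} \label{eq:dynamics}
\begin{aligned}
    X(k+1)&=A_KX(k)+Bv_k+W(k),\\
    z(k+1)&=A_Kz(k)+Bv_k+\E[W(k)],
\end{aligned}
\end{equation}
started at $X_0$ and $\E[X_0]$, respectively.
Subtracting the two lines shows that the error $E(k):=X_\bv(k)-z_\bv(k)$ is the same for all plans.
Given $\mathbb{V}\subseteq\R^l$, let $\D_k$ be the set of all $(z,v)\in\R^n\times\mathbb{V}$ that satisfy, for every $i$,
\begin{equation} \label{eq:tightened}
\begin{aligned}
    c_i^\top z&\le p_i-\rho(c_i^\top E(k)),\\
    d_i^\top(Kz+v)&\le q_i-\rho(d_i^\top KE(k)).
\end{aligned}
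\end{equation}

Next, fix a horizon $N\in\N$, a terminal set $\Zf\subseteq\R^n$, and a terminal penalty $F(X)=\E[g_f(X)]$ with $g_f:\R^n\to\R$ Borel measurable.
At time $j$, restart \eqref{eq:dynamics} from given vectors $X(j)=x_j$ and $z(j)=z_j$ with deterministic inputs $v_j,\ldots,v_{j+N-1}$, and set
\begin{multline*}
    J(x_j,v_j,\ldots,v_{j+N-1})\\
    :=\sum_{k=j}^{j+N-1}\ell(X(k),KX(k)+v_k)+F(X(j+N)).
\end{multline*}
The open-loop problem at time $j$ is
\begin{equation} \label{eq:ocp}
\begin{aligned}
    \min~&J(x_j,v_j,\ldots,v_{j+N-1})\\
    \text{s.t. }&(z(k),v_k)\in\D_k,\quad j\le k<j+N,\\
    &z(j+N)\in\Zf.
\end{aligned}
\end{equation}
This is problem (11) of \cite{Schiessl2026}, with the centered error from equation (7) there, written in absolute time.
Algorithm~\ref{alg:mpc} is the controller of \cite{Schiessl2026}; we merely record its decisions in the plans $\bv^j$.

\begin{algorithm}
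\caption{Indirect feedback with recorded plans}
\label{alg:mpc}
\begin{algorithmic}
\State Set $X^{cl}(0)=X_0$ and $Z^{cl}(0)=\E[X_0]$.
\For{$j=0,1,\ldots$}
    \State 1.) Solve \eqref{eq:ocp} for $x_j=X^{cl}(j,\omega)$, $z_j=Z^{cl}(j,\omega)$.
    \State 2.) Let $\bv^j$ be the plan of length $j+N$ that consists of $V^{cl}(0),\ldots,V^{cl}(j-1)$ followed by the minimizer. Let $V^{cl}(j)$ be the first entry of the minimizer.
    \State 3.) Apply $U^{cl}(j)=KX^{cl}(j)+V^{cl}(j)$, and obtain $X^{cl}(j+1)$ and $Z^{cl}(j+1)$ from \eqref{eq:dynamics} with $v_j=V^{cl}(j)$.
\EndFor
\end{algorithmic}
\end{algorithm}

As in \cite{Schiessl2026}, the algorithm presupposes that a feasible problem has a minimizer and that the minimizer is selected measurably.
Hence $\bv^j$ is $\F_j$-measurable and $U^{cl}$ is causal.
Note that every plan $\bv$ beginning with $V^{cl}(0),\ldots,V^{cl}(j-1)$ satisfies
\begin{equation} \label{eq:prefix}
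    X_\bv(k)=X^{cl}(k),\quad z_\bv(k)=Z^{cl}(k)\quad\text{for }k\le j.
\end{equation}
We abbreviate $\ell^{cl}(k):=\ell(X^{cl}(k),U^{cl}(k))$.

\section{CLOSED-LOOP GUARANTEES} \label{sec:guarantees}

The four theorems and the corollary of this section correspond, in order, to Theorems 4.2, 4.3, 4.6, 4.8 and Corollary 4.9 of \cite{Schiessl2026}.
The only external tool is Tonelli's theorem.

\subsection{Recursive Feasibility}

We combine initial feasibility with \cite[Assumption~4.1]{Schiessl2026}, expressed through the sets $\D_k$.

\begin{ass} \label{ass:set}
Problem \eqref{eq:ocp} is feasible at time $0$, and there is $v_f\in\mathbb{V}$ such that, for all $z\in\Zf$ and $k\in\N_0$,
\[
    (z,v_f)\in\D_k,\qquad A_Kz+Bv_f+\E[W(k)]\in\Zf.
\]
\end{ass}

Write $(\bv,v_f)$ for the plan $\bv$ with $v_f$ appended. This is the classical candidate of MPC theory \cite{Mayne2000,Hewing2020}.

\begin{thm} \label{thm:feasible}
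Under Assumption~\ref{ass:set}, for every $j\in\N_0$ and every outcome $\omega$, the last $N$ entries of $(\bv^j,v_f)$ are feasible at time $j+1$.
In particular, Algorithm~\ref{alg:mpc} is feasible at all times.
\end{thm}
\begin{proof}
We use induction on $j$.
By \eqref{eq:prefix}, the nominal trajectory of $(\bv^j,v_f)$ passes through $Z^{cl}(j)$ and $Z^{cl}(j+1)$.
The constraints for $j<k<j+N$ were already imposed at time $j$, and so was $z(j+N)\in\Zf$.
Assumption~\ref{ass:set} supplies the two remaining ones.
\end{proof}

\subsection{Constraint Satisfaction}

The tightened constraints hold for every outcome. As observed in \cite{Schiessl2026}, this is enough to bound the risk.

\begin{thm} \label{thm:constraints}
Under Assumption~\ref{ass:set}, the closed loop satisfies \eqref{eq:constraints} at all times.
\end{thm}
\begin{proof}
By Theorem~\ref{thm:feasible} we have $(Z^{cl}(j),V^{cl}(j))\in\D_j$, so in particular the risks in \eqref{eq:tightened} are finite.
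Since $X^{cl}(j)=Z^{cl}(j)+E(j)$, it follows that
\begin{align*}
    c_i^\top X^{cl}(j)&\le c_i^\top E(j)-\rho(c_i^\top E(j))+p_i,\\
    d_i^\top U^{cl}(j)&\le d_i^\top KE(j)-\rho(d_i^\top KE(j))+q_i.
\end{align*}
The right-hand sides have risk $p_i$ and $q_i$, and $\rho$ is monotone.
\end{proof}

\subsection{Averaged Performance}

The benchmark is a \emph{stationary pair}, that is, a solution of the dynamics \eqref{eq:system} under a feedback $U^s(k)=\pi^s(X^s(k))$ which satisfies \eqref{eq:constraints} and for which the law of $(X^s(k),U^s(k))$ does not depend on $k$.
We fix such a pair with finite stage cost $\ell^s$. Only this number enters the proofs.

\begin{defn} \label{defn:dissipative}
The control problem is \emph{stochastically dissipative} at this pair if there is a real-valued, law-invariant function $\lambda$ of random states, bounded from below, such that
\begin{equation} \label{eq:dissipation}
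    \ell(X(k),U(k))\ge\ell^s+\lambda(X(k+1))-\lambda(X(k))
\end{equation}
along all solutions of \eqref{eq:system} that have a causal control and satisfy \eqref{eq:constraints}.
\end{defn}

The lower bound is obtained as in \cite{Schiessl2026}.

\begin{thm} \label{thm:lower}
If the problem is stochastically dissipative, then every such solution satisfies, for all $L\in\N$,
\[
    \sum_{k=0}^{L-1}\ell(X(k),U(k))\ge L\ell^s+\inf\lambda-\lambda(X_0).
\]
\end{thm}
\begin{proof}
Sum \eqref{eq:dissipation} over $k<L$.
\end{proof}

For the upper bound we need a condition on the terminal penalty.

\begin{ass} \label{ass:cost}
(i) There is $C_f\ge0$ such that, with $\gamma:=\ell^s+C_f$ and $v_f$ from Assumption~\ref{ass:set}, all $x\in\R^n$ satisfy
\begin{multline} \label{eq:terminal}
    g(x,Kx+v_f)-\gamma\\
    +\E[g_f(A_Kx+Bv_f+W(0))]\le g_f(x).
\end{multline}
(ii) The function $g_f$ is bounded from below, and the expected initial cost $J_0:=\E[J(X_0,\bv^0)]$ is finite.
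\end{ass}

Part (i) is \cite[Assumption~4.7]{Schiessl2026}, required here only for deterministic states.
Part (ii) is not listed in \cite{Schiessl2026}. It is needed there in the last display of the proof of Theorem~4.8, where the initial and final optimal values are discarded.
Section~\ref{sec:examples} shows that neither half of (ii) can be omitted.

\begin{thm} \label{thm:upper}
Under Assumptions~\ref{ass:set} and~\ref{ass:cost}, for all $L\in\N$,
\[
    \sum_{k=0}^{L-1}\ell^{cl}(k)\le L\gamma+J_0-N\inf g-\inf g_f.
\]
\end{thm}
\begin{proof}
Define the \emph{excess cost} of a plan of length $M$ by
\[
    C(\bv):=\sum_{k=0}^{M-1}\big(\ell(X_\bv(k),U_\bv(k))-\gamma\big)+F(X_\bv(M)).
\]
As $g$ and $g_f$ are bounded from below, all expectations exist in $(-\infty,\infty]$ and Tonelli's theorem applies.
We claim that, for $j\ge1$,
\begin{equation} \label{eq:chain}
    C(\bv^j)\le C(\bv^{j-1},v_f)\le C(\bv^{j-1}).
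\end{equation}

\emph{Re-optimizing does not increase $C$.}
The plans $\bv^j$ and $(\bv^{j-1},v_f)$ are $\F_j$-measurable, have length $j+N$, and begin with $V^{cl}(0),\ldots,V^{cl}(j-1)$.
Thus their first $j$ terms in $C$ coincide.
The disturbances from time $j$ on are independent of $\F_j$, so by \eqref{eq:prefix} the other terms add up to
\[
    \E[J(X^{cl}(j),v_j,\ldots,v_{j+N-1})]-N\gamma.
\]
For each outcome, the last $N$ entries of the first plan minimize this integrand in \eqref{eq:ocp}, and those of the second are feasible by Theorem~\ref{thm:feasible}.

\emph{Appending $v_f$ does not increase $C$.}
Let $M=j-1+N$ and $X=X_{\bv^{j-1}}(M)$.
Appending $v_f$ replaces the term $F(X)$ by
\[
    \ell(X,KX+v_f)-\gamma+F(A_KX+Bv_f+W(M)).
\]
The state $X$ is $\F_M$-measurable and hence independent of $W(M)$.
Integrating \eqref{eq:terminal} against its law shows that the replacement is at most $F(X)$.

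This proves \eqref{eq:chain}, and so $C(\bv^L)\le C(\bv^0)=J_0-N\gamma$.
Of the $L+N$ stage costs of $\bv^L$, the first $L$ are those of the closed loop.
Bounding the other $N$ from below by $\inf g$, and the terminal penalty by $\inf g_f$, gives the assertion.
\end{proof}

The main result of \cite{Schiessl2026} now follows.

\begin{cor} \label{cor:main}
Suppose that Assumptions~\ref{ass:set} and~\ref{ass:cost} hold and that the problem is stochastically dissipative.
Then Algorithm~\ref{alg:mpc} is always feasible, the closed loop satisfies \eqref{eq:constraints}, and
\begin{align*}
    \ell^s&\le\liminf_{L\to\infty}\frac1L\sum_{k=0}^{L-1}\ell^{cl}(k)\\
    &\le\limsup_{L\to\infty}\frac1L\sum_{k=0}^{L-1}\ell^{cl}(k)\le\ell^s+C_f.
\end{align*}
For $C_f=0$, the averaged cost converges to $\ell^s$, which no causal control satisfying \eqref{eq:constraints} can improve upon.
\end{cor}
\begin{proof}
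By Theorems~\ref{thm:feasible} and~\ref{thm:constraints}, Theorem~\ref{thm:lower} applies to the closed loop.
Divide its bound and that of Theorem~\ref{thm:upper} by $L$, and let $L\to\infty$.
\end{proof}

\begin{rem} \label{rem:comparison}
Up to the term $(j+N)\gamma$, the number $C(\bv^j)$ is the cost incurred before time $j$ plus the expected optimal value at time $j$.
Its monotonicity is therefore an integrated form of the classical decrease estimate, and the saving comes from never splitting this sum.
The classical proof compares predictions that start at different times from different states. It has to condition one on the other, match their terms, subtract, and telescope, and the subtraction needs finite optimal values at every step.
In \eqref{eq:chain}, all plans start from $X_0$ and are driven by the same disturbances, and no cost is subtracted from another.
\end{rem}

\begin{rem}
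Optimality was used only against the candidate $(\bv^{j-1},v_f)$.
As is familiar from suboptimal MPC \cite{Scokaert1999}, any measurable feasible choice that is no worse than this candidate will do.
The proofs are also unchanged if the $\D_k$ are replaced by subsets for which Assumption~\ref{ass:set} holds, which covers the conservative tightening of \cite[Remark~3.1]{Schiessl2026}.
\end{rem}

\section{LINEAR-QUADRATIC PROBLEMS} \label{sec:lq}

For quadratic costs and Gaussian noise, \cite[Corollary~5.4]{Schiessl2026} makes the bounds explicit by means of an earlier dissipativity theorem.
The textbook Riccati recursion \cite{BertsekasDP} can take the place of that theorem, and it needs only second moments.

Let $A_K$ be Schur stable, $g(x,u)=\|x\|_Q^2+\|u\|_R^2$ with $Q\succeq0$ and $R\succ0$, and $g_f(x)=\|x\|_P^2$, where $P\succeq0$ is the unique solution of
\begin{equation} \label{eq:lyapunov}
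    P=A_K^\top PA_K+Q+K^\top RK.
\end{equation}
Define symmetric matrices by $P_0=0$ and
\begin{equation} \label{eq:riccati}
    \|x\|_{P_{m+1}}^2=\min_u\big\{g(x,u)+\|Ax+Bu\|_{P_m}^2\big\}.
\end{equation}
Induction, with the choice $u=Kx$ for the second inequality, gives $P_m\preceq P_{m+1}\preceq P$.
Hence $P_m$ converges to a solution $P^*\succeq0$ of the algebraic Riccati equation.
If that equation has only one positive semi-definite solution, this is the matrix $P^*$ of \cite{Schiessl2026}.
Put $K^*:=-(R+B^\top P^*B)^{-1}B^\top P^*A$.

\begin{cor} \label{cor:lq}
In this setting, let $X_0$ and $W(0)$ be square integrable, let $W(0)$ have mean zero and covariance $\Sigma_W$, and let Assumption~\ref{ass:set} hold with $v_f=0$.
Then the lower and upper limits of the averaged closed-loop cost lie in
\[
    [\,\Tr(P^*\Sigma_W),\ \Tr(P\Sigma_W)\,].
\]
If $K=K^*$, the two endpoints coincide.
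\end{cor}
\begin{proof}
By \eqref{eq:lyapunov}, condition \eqref{eq:terminal} holds with equality for $\gamma=\Tr(P\Sigma_W)$.
Moreover $J_0<\infty$, because the feasible set at time $0$ does not depend on $x_0$, and $J$ is a quadratic polynomial in $x_0$ for any fixed feasible sequence.
The proof of Theorem~\ref{thm:upper} works for any real $\gamma$ satisfying \eqref{eq:terminal}, so it yields the upper bound.

In particular all $\ell^{cl}(k)$ are finite. Since $R\succ0$, the closed-loop inputs, and hence the states, are square integrable.
For $k<L$ and $m=L-1-k$, independence and \eqref{eq:riccati} give
\begin{multline*}
    \ell^{cl}(k)+\E\|X^{cl}(k+1)\|_{P_m}^2\\
    \ge\E\|X^{cl}(k)\|_{P_{m+1}}^2+\Tr(P_m\Sigma_W).
\end{multline*}
Summing and using $P_0=0$, we get $\sum_{k<L}\ell^{cl}(k)\ge\sum_{m<L}\Tr(P_m\Sigma_W)$, which implies the lower bound.
Finally, for $K=K^*$ the Riccati equation says that $P^*$ solves \eqref{eq:lyapunov}, so $P=P^*$.
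\end{proof}

\section{EXAMPLES} \label{sec:examples}

We show that the upper bound in Corollary~\ref{cor:main} can fail if either half of Assumption~\ref{ass:cost}(ii) is removed.
Both examples use the controllable scalar system
\[
    X(k+1)=\tfrac12X(k)+U(k)
\]
without noise and without risk constraints.
We take $N=1$, the stabilizing gain $K=0$, $\mathbb{V}=\{0,1\}$, $v_f=0$, and $\Zf=\R$, so Assumption~\ref{ass:set} holds.
The stage costs will be continuous, nonnegative, and zero at the origin.
The problem is therefore dissipative at the stationary pair $(0,0)$, with $\lambda\equiv0$ and $\ell^s=0$.

\emph{Infinite initial cost.}
Let $g(x,u)=3x^2+u^2$ and $g_f(x)=4x^2$.
Then \eqref{eq:terminal} holds with equality for $C_f=0$.
If $X_0$ is integrable but $\E[X_0^2]=\infty$, then $\ell^{cl}(0)=\infty$ and every average is infinite.

\emph{Terminal penalty unbounded from below.}
Let $X_0=0$, $g(x,u)=u^2$, and $g_f(x)=-2s(x)$.
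Here $s(x)$ is the number of ones in the finite binary expansion of $x$ if $x$ is a nonnegative dyadic rational, and $s(x)=0$ otherwise.
Then $J_0$ is finite, and since $s(x/2)=s(x)$, condition \eqref{eq:terminal} holds with equality for $C_f=0$.
For dyadic $x\in[0,2)$, the number $x/2+1$ is again dyadic and in $[0,2)$, and $s(x/2+1)=s(x)+1$.
Thus $J(x,1)=J(x,0)-1$.
The controller applies the input $1$ forever, and its averaged cost is $1$, although $\ell^s+C_f=0$.

\section{CONCLUSION} \label{sec:conclusion}

Each step of indirect-feedback MPC appends the terminal input to the current plan and then re-optimizes the last $N$ entries.
Under Assumptions~\ref{ass:set} and~\ref{ass:cost}, neither operation increases the excess cost, and this gives the upper performance bound of \cite{Schiessl2026} directly.
The argument relies on the controller minimizing the true expected cost.
It remains to be seen whether it can be adapted to certainty-equivalent objectives such as the one in \cite[Theorem~2]{Koehler2024}.

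\end{document}
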